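# Extremal Values of Linear Relations and Arithmetic Circuits

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $K$ be a closed convex cone in a Euclidean space $F$. Consider a linear map $A:R^k\to F$, a point $y_0\in F$ and an affine function $f_0$ on $R^k$. Suppose that all their coefficients are real affine functions of a parameter $d\in R^n$. We call these data a *program* of *size* $n+k+\dim F$. Its *value* is the function

$$v(d)=\operatorname{Inf}\{f_0(x): y_0-Ax\in K\}. \tag{1}$$

The program is *linear* if $K$ is an orthant. It is *second-order* if $K$ is a product of halflines and copies of

$$Q=\{(\xi_1,\xi_2,\xi_3):\ \xi_1\geqslant0,\ \xi_2\geqslant0,\ \xi_1\xi_2\geqslant\xi_3^2\}.$$

It is *semidefinite* if $K$ is a cone of positive semidefinite matrices. Each kind can be rewritten as the next, with the size at most squared.

Fan [8] evaluated (1) by duality under a hypothesis on the asymptotic cone, and used $Q$ to show that the hypothesis cannot be omitted. We ask which functions (1) can represent when no such hypothesis is made and only the size is restricted.

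An *arithmetic circuit* is a finite sequence of nodes, each of which is a variable, a real constant, or the sum, difference or product of two earlier nodes. Its size is the number of nodes. Our main result is:

*Let $(p_j)$ be a sequence of real polynomials whose degrees and numbers of variables are polynomially bounded. The following conditions are equivalent:*

(a) *The $p_j$ have arithmetic circuits of polynomial size.*

(b) *The $p_j$ are, everywhere, the values of second-order programs of polynomial size.*

(c) *Each $p_j$ agrees on some non-empty open set with the value of a semidefinite program of polynomial size.*

Condition (a) defines Valiant's class VP over the reals. His conjecture $\mathrm{VP}\neq\mathrm{VNP}$ [23], over the reals, is therefore equivalent to the assertion that the permanent is not the value of semidefinite programs of polynomial size. The lower bounds of Lee, Raghavendra and Steurer [15] concern a narrower model, in which the feasible set does not depend on the input.

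The closest antecedent of (a) ⇒ (b) is due to Tarasov and Vyalyi [22], who reduced the comparison of numbers given by circuits to semidefinite feasibility. Section 2 treats real inputs, branching, and adaptive calls to semidefinite feasibility, all within one program.

The main difficulty is (c) ⇒ (a). The optimality equations are nonsingular under strict complementarity and nondegeneracy [1], but a program may violate these conditions for every $d$. Perturbing it gives only circuits that approximate the polynomial; compare [7]. For degenerate feasibility problems, Kolmogorov, Naldi and Zapata [14] construct equations with an isolated solution. In Section 3 we show that, near a dense set of parameters, a finite value function always satisfies a *nonsingular* system of polynomial size.

Section 4 derives the main result and two further consequences. First, near a dense set of parameters, a finite semidefinite value is a second-order value of polynomial size. This holds although the $3\times3$ semidefinite cone has no second-order representation [9]. Secondly, if $\mathrm{VP}\ne\mathrm{VNP}$, the hyperbolicity cones of matching polynomials are not projections of semidefinite sets of polynomial size. Oliveira [18] proved this for representations without projection.

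All constants implied by $O(\cdot)$ are absolute. A linear equation counts as two inequalities. We write $S^m$ for the real symmetric matrices of order $m$, with $\langle X,Y\rangle=\operatorname{tr}XY$. For a subspace $L\subset S^m$, $V(L)$ denotes the largest range of a positive semidefinite member of $L$. Standard facts on semialgebraic functions are taken from [5].

We also use two results of Strassen [20]. If a circuit has size $c$, the homogeneous parts of degree at most $D$ of all its nodes have a circuit of size $O(cD^2)$. A polynomial of degree $D$ computed by a circuit of size $c$ with divisions has a circuit of size $(cD)^{O(1)}$ without them.

## 2. Existence Theorems

THEOREM 1. *A polynomial in $n$ variables with a circuit of size $c$ is, on all of $R^n$, the value of a second-order program of size $O(n+c)$.*

*Remark* 1. Linear programs do not suffice. By Cramer's rule, a finite value of a linear program of size $s$ is one of finitely many quotients of determinants of order at most $s$, with entries affine in $d$. A polynomial value therefore has degree at most $s$, whereas $d^{2^j}$ has a circuit of size $j+1$. A polynomial quotient of this kind is a single determinant of order $s^{O(1)}$ [12]. Conversely, a determinant is the last unknown of a triangular linear system of polynomial size with affine entries [17]. Thus linear programs correspond to determinants.

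We prove Theorem 1 in a more general form. A *network* is a circuit that may also contain *test nodes*. A test node has the value 1 if a semidefinite relation $y_0-Ax\in K$ is solvable, and 0 otherwise. The entries of $A$ and $y_0$ are values of earlier nodes, and the size of the test is $k+\dim F$. A *sign test* asks whether an earlier node is non-negative. The output of the network is its last node.

THEOREM 2. *Suppose that a network has $n$ inputs, $c$ nodes, and tests of total size $\sigma$. Then its output is, on all of $R^n$, the value of a semidefinite program of size $(n+c+\sigma)^{O(1)}$. For each $d$, the objective is constant on the feasible set. If all tests are sign tests, the program can be taken second-order and of size $O(n+c)$.*

*Proof.* For each real $\alpha$, the vector $e(\alpha)=(1,\alpha^2,\alpha)$ spans an extreme ray of $Q$. To a node with value $\alpha$ we attach a variable $U\in R^3$, and we shall constrain it so that

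$$U=U_1e(\alpha). \tag{2}$$

Suppose that (2) holds. Let $s,t$ be any two variables, let $r$ be a new one, and impose

$$U+(s,r,t)\in Q,\qquad U-(s,r,t)\in Q. \tag{3}$$

By extremality, $(s,r,t)$ is a multiple of $e(\alpha)$, so $t=\alpha s$. Conversely, if $t=\alpha s$ and $|s|\leqslant U_1$, then (3) holds with $r=\alpha^2s$. Thus (3) multiplies a variable by $\alpha$ at constant cost, and it may be used any number of times.

Condition (2) consists of the equations $U_3=\alpha U_1$ and $U_2=\alpha U_3$. If $\alpha$ is an input or a constant, we impose them directly. If $\alpha=\beta\pm\gamma$, we replace each equation $t=\alpha s$ by

$$t_1=\beta s,\qquad t_2=\gamma s,\qquad t=t_1\pm t_2 .$$

If $\alpha=\beta\gamma$, we replace it by $t_1=\beta s$, $t=\gamma t_1$. The multiplications by the earlier nodes $\beta,\gamma$ are expressed through (3).

Now consider a test of $y_0-Ax\in K$. By Ramana's theorem of the alternative [19], there is a semidefinite relation $y_0'-A'x'\in K'$ that is solvable exactly when the given one is not. It has polynomial size, and its entries are affine functions of those of $A,y_0$. Insert nodes that compute these entries, and impose

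$$t,t'\geqslant0,\quad ty_0-Ax\in K,\quad t'y_0'-A'x'\in K',\quad U=(t+t',t,t). \tag{4}$$

Again all products of a node and a variable are expressed through (3). If the tested relation is solvable, then $t'=0$ and $U=te(1)$. Otherwise $t=0$ and $U=t'e(0)$. In both cases (2) holds, and by scaling a solution we can give $U_1$ any non-negative value. For the sign test $\alpha\geqslant0$, the alternative is simply $x'\geqslant0$, $\alpha x'\leqslant-1$.

At the last node, require $U_1=1$ and take $U_3$ as the objective. By induction on the nodes, every feasible point satisfies (2) at every node. Hence the objective equals the output.

To obtain a feasible point, go through the nodes in reverse order. When a node is reached, all the numbers $s$ to be multiplied by it have been fixed. Choose its $U_1\geqslant 0$ at least as large as their absolute values, and then assign the variables in its own defining conditions. This satisfies all the constraints. The size bounds follow by counting, and Theorems 1 and 2 are proved.

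*Remark* 2. The construction takes polynomial time. A polynomial-time Turing machine, or real machine in the sense of [4], with an oracle for semidefinite feasibility unrolls into networks of polynomial size. Adding the equation "output $=1$" shows that every problem decided by such a machine reduces to a single instance of semidefinite feasibility. Hu [10] has recently obtained an exact second-order alternative, which can play the role of Ramana's for second-order tests. We shall not need it.

## 3. Regularity Theorems

Given *weights* $w_1,\dots,w_m\in[0,1]$, assign the degree $w_i+w_j$ to the position $(i,j)$ of a symmetric matrix. Let $S_t$ be the space of symmetric matrices supported in degrees at most $t$. Call a square matrix $N$ *raising* if $N_{ij}=0$ whenever $w_i\leqslant w_j$. Raising matrices are nilpotent.

THEOREM 3. *Let $L$ be any subspace of $S^m$. After an orthogonal change of basis in $R^m$, there are weights such that:*

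(a) *$V(L)$ is spanned by the basis vectors of weight $0$.*

(b) *The only raising matrix $N$ satisfying*

$$NX+XN^T\in L+S_t\quad\text{for all } t \text{ and all } X\in L\cap S_t \tag{5}$$

*is $N=0$.*

The weights will be exponents of the kind studied in Sturm's error bounds [21]. Their role is suggested by that of Kempf's optimal one-parameter subgroup [13].

*Proof.* For $0<\epsilon\leqslant1$, maximize $\log\det Z-\operatorname{tr}Z$ over the positive definite matrices in $\epsilon I+L$. There is a unique maximizer $Z_\epsilon$, characterized by

$$Z_\epsilon\succ0,\qquad Z_\epsilon-\epsilon I\in L,\qquad Z_\epsilon^{-1}-I\in L^\perp . \tag{6}$$

It is therefore semialgebraic in $\epsilon$. For $0<\epsilon,\eta\leqslant1$, orthogonality gives

$$\operatorname{tr}Z_\epsilon Z_\eta^{-1}=\operatorname{tr}Z_\epsilon+\epsilon\operatorname{tr}Z_\eta^{-1}-\epsilon m .$$

Taking $\eta=\epsilon$, we get $\operatorname{tr}Z_\epsilon+\epsilon\operatorname{tr}Z_\epsilon^{-1}\leqslant2m$. The same identity then gives $\operatorname{tr}Z_{2\epsilon}Z_\epsilon^{-1}\leqslant6m$ for $\epsilon\leqslant\frac12$. Consequently

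$$\frac{\epsilon}{2m}I\preceq Z_\epsilon\preceq2mI,\qquad Z_{2\epsilon}\preceq6mZ_\epsilon . \tag{7}$$

For $u\neq0$, the Puiseux expansion shows that $u^TZ_\epsilon u$ is asymptotic to a positive multiple of $\epsilon^{w(u)}$ as $\epsilon\to0$. Here $w(u)\in[0,1]$ is rational. The sets $\{u:w(u)\geqslant a\}\cup\{0\}$ form a chain of subspaces. Choose an orthonormal basis $e_1,\dots,e_m$ such that each of them is spanned by basis vectors, and put $w_i=w(e_i)$.

To prove (a), note that $\lim Z_\epsilon$ is a positive semidefinite member of $L$ whose kernel is spanned by the $e_i$ with $w_i>0$. On the other hand, if $X\in L$ and $X\succeq0$, then $\langle X,Z_\epsilon^{-1}\rangle=\operatorname{tr}X$. Hence $X\preceq(\operatorname{tr}X)Z_\epsilon$, so $X$ vanishes on that kernel.

For (b), put $D_\epsilon=\operatorname{diag}(\epsilon^{w_i/2})$. The positive definite matrices $D_\epsilon^{-1}Z_\epsilon D_\epsilon^{-1}$ have bounded diagonals and are semialgebraic in $\epsilon$. They therefore have a limit $Z\succeq0$.

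We claim that $Z\succ0$. By (7), $D_2ZD_2\preceq6mZ$, so $\ker Z$ is invariant under $D_2$. If the kernel were non-zero, it would contain a vector $u\neq0$ supported on basis vectors of a single weight $a$. Then $u^TZ_\epsilon u=o(\epsilon^a)$. But the choice of basis gives $w(u)=a$. This proves the claim.

Write $X_{(t)}$ for the part of $X$ of degree $t$, and let $L_0$ be the span of all $X_{(t)}$ with $X\in L\cap S_t$. For such $X$,

$$\epsilon^{t/2}D_\epsilon^{-1}XD_\epsilon^{-1}\to X_{(t)}.$$

Applied to a basis of $L$ adapted to the chain $L\cap S_t$, this shows that the subspaces $D_\epsilon^{-1}LD_\epsilon^{-1}$ converge to $L_0$. Their orthogonal complements are $D_\epsilon L^\perp D_\epsilon$. Let $P_0,P_1$ be the projections onto the coordinates of weights 0 and 1. Passing to the limit in (6), we obtain

$$Z-P_1\in L_0,\qquad Z^{-1}-P_0\in L_0^\perp . \tag{8}$$

Suppose that a raising matrix $N\neq0$ satisfies (5). Let $\kappa>0$ be the largest value of $w_i-w_j$ with $N_{ij}\neq0$, and let $M$ be the part of $N$ in the positions where $w_i-w_j=\kappa$. Put $\rho(X)=MX+XM^T$.

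For $X\in L\cap S_t$, there is $B\in S_t$ with $NX+XN^T-B\in L$. This matrix lies in $S_{t+\kappa}$, and its part of degree $t+\kappa$ is $\rho(X_{(t)})$. Hence $\rho(L_0)\subset L_0$.

Since $M$ is raising, $MP_1=0$, $P_0M=0$ and $\operatorname{tr}M^2=0$. It follows from (8) that

$$0=\langle\rho^2(Z-P_1),\,Z^{-1}-P_0\rangle=\langle\rho^2(Z),Z^{-1}\rangle=2\operatorname{tr}(MZM^TZ^{-1}).$$

The last trace is the squared Frobenius norm of $Z^{-1/2}MZ^{1/2}$. Thus $M=0$, a contradiction. This proves (b).

*Remark* 3. Intermediate weights are needed. Let $L\subset S^3$ be spanned by

$$E_{11},\qquad E_{12}+E_{21},\qquad E_{22}+E_{13}+E_{31}.$$

Then $V(L)=Re_1$. With the weights $(0,1,1)$, which record only $V(L)$, the matrix $N=E_{21}$ satisfies (5). With the weights $(0,\frac12,1)$ and $N=\alpha E_{21}+\beta E_{32}+\gamma E_{31}$, the three generators give $\gamma=0$, $\beta=2\alpha$ and $\beta=-\alpha$. Hence $N=0$.

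We now turn Theorem 3 into equations. Let $\Omega\subset R^n$ be a non-empty open semialgebraic set. A *regular system* on $\Omega$ consists of a continuous semialgebraic map $z:\Omega\to R^r$ and $r$ polynomials of degree at most two in $(d,z)$. The polynomials must vanish on the graph of $z$, and their Jacobian with respect to $z$ must be invertible there. The *size* of the system is $n+r$. By the implicit function theorem, $z$ is analytic.

A regular system can be enlarged as follows. Suppose that a continuous semialgebraic map $u:\Omega\to R^{r'}$ satisfies polynomial equations in $(d,z,u)$ whose left sides have a circuit of size $c$. Suppose also that their Jacobian with respect to $u$ is injective at some point of the graph. Keep $r'$ equations with invertible Jacobian, and introduce one unknown and one equation for each node. On a smaller open set, this gives a regular system containing $(z,u)$, with the size increased by $O(c+r')$. We say that $u$ has been *adjoined*.

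In particular, the results of Gaussian elimination can be adjoined at polynomial cost. Indeed, after shrinking $\Omega$, each proposed pivot vanishes either identically or nowhere.

THEOREM 4. *Let the value $v$ of a semidefinite program of size $s$ be finite on a non-empty open set $\Omega$. Then, on some non-empty open subset of $\Omega$, $v$ is a coordinate of a regular system of size $s^{O(1)}$.*

*Proof.* We may take $\Omega$ to be a ball, and shrink it whenever necessary. We first verify two statements. In both, the entries of the given matrices are coordinates of a regular system, and the increase in size is polynomial in the order and number of these matrices.

(i) *If the given matrices span $L(d)\subset S^m$, a basis of $V(L(d))$ can be adjoined.*

Adjoin a basis of $L(d)^\perp$ by elimination. The conclusions of Theorem 3 depend on the weights only through the ordering of the sums $w_i+w_j$ and the set of zero weights. There are finitely many possibilities. For each of them, the conclusions are semialgebraic conditions on $d$ and on the orthogonal change of basis.

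By semialgebraic choice, after shrinking $\Omega$ there are fixed weights and a continuous semialgebraic orthogonal matrix $H(d)$ such that $H(d)^TL(d)H(d)$ satisfies those conclusions. We may also assume that its intersection with each $S_t$ has constant dimension. Fix $d_0\in\Omega$. By a constant change of basis, assume $H(d_0)=I$.

Near $d_0$, block elimination gives $H=gh$, where $g=I+N$, the matrix $N$ is raising, and $h_{ij}=0$ for $w_i>w_j$. The factors are continuous and semialgebraic, and $N(d_0)=0$. We have $hS_th^T=S_t$, and $h$ preserves the span of the basis vectors of weight 0. Hence the columns of $g$ of weight 0 span $V(L(d))$. Moreover, the spaces

$$L_t(d)=L(d)\cap gS_tg^T$$

have constant dimension, and so vary continuously.

Choose an orthonormal basis $(X_j)$ of $L(d_0)$ and numbers $t_j$ such that $L_t(d_0)$ is spanned by the $X_j$ with $t_j\leqslant t$. For $d$ near $d_0$, orthogonal projection maps $L_t(d)$ bijectively onto $L_t(d_0)$. There are therefore unique $B_j(d)\in S_{t_j}$ with

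$$gB_jg^T\in L(d),\qquad \langle gB_jg^T,X_i\rangle=\delta_{ij}\quad(t_i\leqslant t_j). \tag{9}$$

They are continuous and semialgebraic, and $B_j(d_0)=X_j$.

Using the basis of $L(d)^\perp$, regard (9) as polynomial equations in the unknowns $N,B_j$. They have a circuit of size $m^{O(1)}$. A vector $(\dot N,\dot B_j)$ in the kernel of their Jacobian at $d_0$ satisfies

$$\dot NX_j+X_j\dot N^T+\dot B_j\in L(d_0),\qquad \dot B_j\in S_{t_j}.$$

By linearity, $\dot N$ satisfies (5), so $\dot N=0$. Then $\dot B_j\in L_{t_j}(d_0)$, and the second group of equations in (9) gives $\dot B_j=0$. Thus the Jacobian is injective. We can adjoin $g$, which proves (i).

(ii) *Let $M(x)=M_0+\sum x_iM_i$, and suppose that $\Sigma=\{x:M(x)\succeq0\}$ is non-empty for every $d$. We can adjoin an affine parametrization $u\mapsto x_0+Tu$ of the affine hull of $\Sigma$, and a strictly feasible relation $\widetilde M(u)\succeq0$ that describes $\Sigma$ in these coordinates.*

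This is facial reduction [6], performed by means of (i). Let $V$ be the largest range of $M(x)$ for $x\in\Sigma$, and put

$$L=\Big\{\operatorname{diag}\Big(\tau M_0+\sum x_iM_i,\ \tau\Big):\ \tau,x_i\in R\Big\}.$$

Then $V(L)=V\oplus R$. Indeed, a positive semidefinite member with $\tau=0$ can be added to one with $\tau>0$, so it contributes no further range. By (i) and elimination, adjoin a matrix $W$ whose columns form a basis of $V$.

Some feasible $M(x)$ is positive definite on $V$. Hence the affine hull of $\Sigma$ is $\{x:\operatorname{range}M(x)\subset V\}$. Parametrize it by elimination, and put $\widetilde M(u)=W^TM(x_0+Tu)W$. A matrix of order zero is regarded as positive definite. This proves (ii).

For a strictly feasible program with finite value, the conic duality theorem [3] gives

$$\operatorname{Inf}\Big\{c_0+\sum c_iu_i:\widetilde M(u)\succeq0\Big\}
=\operatorname{Max}\{c_0-\langle\widetilde M_0,Y\rangle:Y\succeq0,\ \langle\widetilde M_i,Y\rangle=c_i\}. \tag{10}$$

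We apply facial reduction twice, as in [16]. Adjoin the data of the given program, and make it strictly feasible by (ii). Its dual, written as a minimization, has the value $-v$ and attains it. Apply (ii) to this dual, and call the result $\Pi$. Let $\Pi'$ be the dual of $\Pi$, again written as a minimization. Then $\Pi$ attains $-v$, and $\Pi'$ attains $v$.

Consider the pairs of feasible points of $\Pi$ and $\Pi'$ whose objectives have sum zero. They form a non-empty set described by a semidefinite relation. The objective of $\Pi'$ equals $v$ on this set, and hence on its affine hull. By a third application of (ii), we adjoin a point of that hull, and then $v$ itself. Only a fixed number of polynomial increases in size has occurred. Theorem 4 follows.

## 4. Extremal Values

We begin with a normal form. Fix a point of the graph of a regular system $P(d,z)=0$, and translate it to the origin. Let $J$ be the Jacobian with respect to $z$ there, and put $\Phi=z-J^{-1}P$. The system becomes

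$$z=\Phi(d,z), \tag{11}$$

where each coordinate of $\Phi$ is a linear form in $d$ plus a quadratic form in $(d,z)$.

THEOREM 5. *Under the hypotheses of Theorem 4, there is a non-empty open set $\Omega'\subset\Omega$ such that:*

(a) *$v$ is analytic on $\Omega'$. At each point of $\Omega'$ and for each $D\geqslant1$, its Taylor polynomial of degree $D$ has a circuit of size $s^{O(1)}D^3$.*

(b) *On $\Omega'$, $v$ is the value of a second-order program of size $s^{O(1)}$.*

*Proof.* Take the regular system of Theorem 4, of size $\ell=n+r$, and write it in the form (11) at the chosen point. Up to an additive constant, we may assume $v=z_1$.

(a) Put $z^{(0)}=0$ and $z^{(j+1)}=\Phi(d,z^{(j)})$. Since $\Phi$ has no linear term in $z$, induction shows that $z-z^{(j)}$ has no terms of degree at most $j$. Each iteration costs $O(\ell^3)$ operations. Perform $D$ iterations and take the homogeneous parts of degree at most $D$. The total cost is $O(\ell^3D^3)$.

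(b) We adapt to fixed points the splitting into monotone convex parts used in [22]. Write $\Phi=\Phi^+-\Phi^-$, where each coordinate of $\Phi^\pm$ is a linear form in $d$ plus a sum of at most $\ell$ squares of linear forms in $(d,z)$. For $u=(u^+,u^-)\in R^{2r}$, define $G=(G^+,G^-)$ by

$$G_i^\pm(d,u)=\Phi_i^\pm(d,u^+-u^-)+\frac1{4r}\sum_j(u_j^++u_j^-).$$

At the origin, all entries of $\partial G/\partial u$ equal $1/(4r)$. Choose a small cube $\Delta$ centered at 0 on which, for small $d$, these entries are positive and the row sums are at most $3/4$. For all sufficiently small $d$, the map $G(d,\cdot)$ is then an order-preserving contraction of $\Delta$ into its interior, in the maximum norm.

Its fixed point $\bar u(d)$ tends to 0 with $d$. The difference $\bar u^+-\bar u^-$ solves (11), so it equals $z(d)$ for small $d$.

Consider the relations

$$u\in\Delta,\qquad u\geqslant G(d,u). \tag{12}$$

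The iterates of $G(d,\cdot)$ starting at any solution decrease to $\bar u$. Thus $\bar u_1^\pm$ is the minimum of $u_1^\pm$ subject to (12).

Replace each square $\lambda(d,u)^2$ in (12) by a new variable $t$ with $(t,1,\lambda(d,u))\in Q$. This gives two second-order programs of size $O(\ell^2)$, in which $d$ occurs only in $y_0$. They are strictly feasible: increase every coordinate of $\bar u$ by the same small amount, and take each $t$ slightly above its square.

The dual cone of $Q$ is linearly isomorphic to $Q$. By conic duality, $-\bar u_1^-$ is therefore also the value of a second-order program of size $O(\ell^2)$. Combine this with the program for $\bar u_1^+$, using disjoint variables and adding the objectives. The resulting value is $z_1$, which proves (b).

*Remark* 4. Since $\Omega$ may be any small ball, Theorem 5 applies near a dense set of parameters. It does not give a single second-order program valid for all $d$. For polynomial values the conclusion is global, as we now show.

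THEOREM 6. *Suppose that a real polynomial $p$ of degree $D\geqslant1$ agrees on a non-empty open set with the value of a semidefinite program of size $s$. Then $p$ has a circuit of size $s^{O(1)}D^3$. It is also, on all of $R^n$, the value of a second-order program of size $s^{O(1)}D^3$.*

*Proof.* The polynomial $p$ equals its Taylor polynomial of degree $D$ at every point. Apply Theorem 5(a), and then Theorem 1.

Theorems 1 and 6 prove the equivalence stated in Section 1.

We turn to fixed convex sets. A *semidefinite lift of order $m$* of $C\subset R^n$ is a representation

$$C=\{d: M(d,x)\succeq0\text{ for some }x\},$$

where $M$ is an affine map into $S^m$. After dependent coefficient matrices are removed, $x$ has at most $m^2$ coordinates.

THEOREM 7. *Let $C\subset R^n$, $n\geqslant2$, have non-empty interior and a semidefinite lift of order $m$. Let $q$ be an irreducible real polynomial of degree $D$ that vanishes on a non-empty relatively open part of the boundary of $C$. Then $q$ has a circuit of size $(nmD)^{O(1)}$.*

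*Proof.* Take a point of that part of the boundary as origin. Choose coordinates $(d,y)\in R^{n-1}\times R$ such that $(0,1)$ is interior to $C$ and the coefficient of $y^D$ in $q$ is non-zero. Normalize this coefficient to 1. The function

$$v(d)=\operatorname{Inf}\{y:(d,y)\in C\}$$

is convex and finite near 0, and $v(0)=0$; this follows by taking a supporting hyperplane at the origin. Its graph lies in the boundary of $C$, so $q(d,v(d))=0$ near 0. It is the value of a semidefinite program of size $O(n+m^2)$. After translating the origin along the graph, we may assume that Theorem 5(a) applies at 0.

We recover $q$ from this power series root by Kaltofen's method [11]; see also [7]. Let $\mathbb F=R(d)$, let $\theta$ be a new variable, and put $\tilde q(\theta,y)=q(\theta d,y)$.

The polynomial $\tilde q$ is irreducible in $\mathbb F[\theta,y]$. Indeed, $d\mapsto\theta d$ defines an automorphism of $R[d,\theta,\theta^{-1},y]$, so $\tilde q$ is irreducible in that ring. Being monic in $y$, it is not divisible by $\theta$. It is therefore irreducible in $R[d,\theta,y]$, and Gauss's lemma applies.

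Consider the polynomials $h\in\mathbb F[\theta,y]$ of total degree $D$, with coefficient 1 at $y^D$, that satisfy

$$h(\theta,v(\theta d))\equiv0\pmod{\theta^{D^2+1}}. \tag{13}$$

One of them is $\tilde q$. For any such $h$, the resultant of $h$ and $\tilde q$ with respect to $y$ has degree at most $D^2$ in $\theta$. It lies in the ideal generated by $h$ and $\tilde q$, so by (13) it is divisible by $\theta^{D^2+1}$. It therefore vanishes. Thus $\tilde q$ divides $h$, and $h=\tilde q$.

Hence (13) is a linear system over $\mathbb F$, with $O(D^2)$ equations and unknowns, that has a unique solution. Its entries are homogeneous parts, of degree at most $D^2$, of $1,v,\dots,v^D$. By Theorem 5(a), they have a circuit of size $(nmD)^{O(1)}$. Solve the system by Gaussian elimination, set $\theta=1$, and remove the divisions. This gives the required circuit for $q$.

For an application, take the complete bipartite graph with $j$ vertices on each side. Attach a variable $a_u$ to each vertex and a variable $b_e$ to each edge, and put

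$$\mu_j(a,b)=\sum_{\mathscr M}(-1)^{|\mathscr M|}\prod_{u\text{ not covered by }\mathscr M}a_u\ \prod_{e\in\mathscr M}b_e^2,$$

where $\mathscr M$ runs over all matchings. Let $C_j$ be the closure of the component of $\{\mu_j\neq0\}$ that contains the point $a=(1,\dots,1)$, $b=0$. This is the hyperbolicity cone of $\mu_j$. Amini [2] proved that it is defined by a linear matrix inequality, so it has semidefinite lifts.

THEOREM 8. *If $C_j$ has a semidefinite lift of order $m$, then the permanent of order $j$ has a circuit of size $(jm)^{O(1)}$. Consequently, if $\mathrm{VP}\neq\mathrm{VNP}$ over the reals, the cones $C_j$ have no semidefinite lifts of polynomially bounded order.*

*Proof.* As in [18], the point is that $\mu_j$ is irreducible and specializes to a permanent.

Suppose that $\mu_j$ is a product of two non-constant factors. Each $a_u$ occurs in exactly one of them. Each factor contains some $a_u$, because the coefficient of $\prod a_u$ in $\mu_j$ is 1. As the graph is connected, some edge $e=uu'$ has $a_u$ and $a_{u'}$ in different factors. Set the other vertex variables equal to 1 and the other edge variables equal to 0. We obtain a factorization of $a_ua_{u'}-b_e^2$ that separates $a_u$ from $a_{u'}$, which is impossible.

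Thus $\mu_j$ is irreducible. It has degree $2j$ and vanishes on the boundary of $C_j$. By Theorem 7, there is a circuit of size $(jm)^{O(1)}$ for $\mu_j$, and hence for

$$(-1)^j\mu_j(0,b)=\operatorname{per}(b_e^2).$$

Substitute for each $b_e$ the Taylor polynomial of degree $j$ of $\sqrt{1+x_e}$, and keep the homogeneous parts of degree at most $j$. The result is $\operatorname{per}(1+x_e)$, and a translation gives the permanent. The last assertion follows from the VNP-completeness of the permanent [23].
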